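# Sparsity inequalities without restricted eigenvalues for transductive regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alquier and Hebiri proved that their Transductive LASSO and Dantzig Selector estimate a linear image $A\beta^*$ of an $s$-sparse vector with squared error of order $\sigma^2s\log(p)/c(A)$, where $c(A)$ is a restricted eigenvalue. We construct estimators for which the factor $1/c(A)$ disappears, for every matrix $A$, when $\beta^*$ is generic. The error is of order $\sigma^2s\log(pB)$, where $B$ bounds the signal-to-noise ratio of one coordinate. If only the signs of $\beta^*$ are random, the computational cost is $\exp(\sqrt s\,\mathrm{polylog}(pB))$, against $p^s$ for exhaustive search. Under a spike-and-slab model the cost is quasi-polynomial. We deduce a fast transductive rate for an arbitrary set of instances, a random subset of which is labeled.

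## 1 Introduction

Labels are often expensive, while the instances at which predictions will be needed are known in advance. Transductive methods use this knowledge. We study them in the linear model
$$y_i=x_i\beta^*+\varepsilon_i,\qquad i=1,\dots,m,$$
where the rows $x_i\in\mathbb R^p$ are deterministic, $\beta^*$ is sparse, and the $\varepsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma$ known. Only $n<m$ labels are observed. We write $Y$ for their vector, $X$ for the matrix of labeled rows, and $Z$ for the matrix of all rows. The target is $A\beta^*$, for a $q\times p$ matrix $A$ with columns $A_j$. Denoising corresponds to $A=X$, and transduction to $A=\sqrt{n/m}\,Z$. The letter $C$ denotes universal constants.

Alquier and Hebiri [AH10] apply the LASSO or the Dantzig Selector to a preliminary estimator $\widehat{A\beta^*}$ with noise level $\kappa\sigma$. Their main theorem is the Sparsity Inequality (SI)
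$$\|A(\hat\beta-\beta^*)\|_2^2\le \frac{C\kappa^2\sigma^2\|\beta^*\|_0\log(p/\eta)}{c(A,\tau)}, \tag{1}$$
valid with probability $1-\eta$ under a restricted eigenvalue assumption $H(A,\tau)$ taken from [BRT09]. The constant $c(A,\tau)$ can be arbitrarily small, or zero, when columns are correlated.

Later work has kept a constant of this kind. This is the case for the sharper denoising bounds of [DHL17, BLT18]. It is also the case for the transductive bound of Bellec, Dalalyan, Grappin and Paris [BDGP18], which is $B_Y^2s\log(p)/n$ divided by a compatibility constant, for labels bounded by $B_Y$. Estimators that range over all supports need no such constant [BTW07, RT11], but computing them by enumeration costs about $p^s$. For worst-case $\beta^*$, a dependence on the restricted eigenvalue is unavoidable for polynomial-time estimators with $s$-sparse output, unless $\mathrm{NP}\subset\mathrm{P/poly}$ [ZWJ14].

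It is therefore natural to consider generic $\beta^*$, and two papers are closest to ours. Candès and Plan [CP09] obtain the fast rate for a random support and random signs, but they need small coherence and a bound on the operator norm of $X$. Chandrasekaran, Meka and Stavropoulos [CMS25] treat general designs in polynomial time, for a random support and arbitrary coefficients with $\|X\beta^*\|_2^2\le n$. Their mean squared error has the slow order $\sigma s(s+\sqrt{\log p})/\sqrt n$, times a doubly logarithmic function of a condition number.

We obtain the fast rate, linear in $s$ and with a universal constant, for every matrix:

- for **every support and all magnitudes**, when the signs are random, at cost $\exp(\sqrt s\,\mathrm{polylog}(pB))$;
- for spike-and-slab coefficients, including discrete slabs such as $\pm1$, at **quasi-polynomial** cost;
- in the transductive problem, with **no condition on the Gram matrix of $X$ or of $Z$**.

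To our knowledge, no earlier estimator of cost $p^{o(s)}$ has been shown to attain this rate on all designs, under either model. We do not obtain polynomial time, and the bounds do not hold for every individual $\beta^*$.

Section 2 defines the estimators. Section 3 states the assumptions and results, Section 4 concludes, and Section 5 contains the proofs.

## 2 Definition of the estimators

### 2.1 Definitions

The inputs are an integer $s\le p$, a bound $\bar b$ on $\|\beta^*\|_\infty$, a level $\eta\in(0,1/2]$, and a preliminary estimator whose error is $\mathcal N(0,\kappa^2\sigma^2I_q)$. Fix
$$B\ge\max\Big\{e,\ \frac{\bar b\max_j\|A_j\|_2}{\kappa\sigma}\Big\}.$$
In this section and in Sections 5.1–5.2, we divide $A$ and $\widehat{A\beta^*}$ by $2\kappa\sigma$, so that the noise variance is $1/4$.

Let $\mathcal G$ be the grid of multiples of $\bar b/\lceil2pB\rceil$ in $[-\bar b,\bar b]$. The set of *moves* is
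$$\mathcal V=\{bA_j-b'A_{j'}:\ b,b'\in\mathcal G,\ j,j'\le p\},\qquad M=|\mathcal V|\le(pB)^C .$$

There are two versions of the construction, called **Sign** and **Supp**. The second also takes symmetric measures $\pi_1,\dots,\pi_p$ on $[-\bar b,\bar b]\setminus\{0\}$, whose masses sum to at most $s$. For $b\in\mathcal G\setminus\{0\}$, let $\pi_j(b)$ be the mass sent to $b$ by rounding toward zero. Put $J=\lceil2\log B\rceil$ and choose parameters as follows.

| | $N$ | $K_k$, $0\le k\le N$ | $\Lambda$ |
|---|---|---|---|
| Sign | $\lceil C_1J^2\sqrt s\rceil$ | $s$ | $s$ |
| Supp | $\lceil C_1J^3\log(sJ)\rceil$ | $(2N-k)s$ | $2N\log R$ |

Here $K=K_0$ and $R=16JK^2$. Set also
$$\delta=1/J,\quad \gamma=J/N,\quad \theta=900\gamma,\quad \lambda=\frac{\theta}{\delta+\theta},\quad t_k=(1-\gamma)^{N-k}.$$
Then $t_0\le B^{-2}$ and $t_N=1$. The universal constant $C_1$ is taken large enough that
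$$\theta\le\delta/10,\qquad \theta^2\Lambda\le\delta/2. \tag{2}$$
In version Supp, a *decoy* is a random vector equal to $bA_j$ with probability $\pi_j(b)/(Ns)$, and to $0$ otherwise. It is nonzero with probability at most $1/N$.

**Definition 2.1 (The recursion).** Stage $k$ is a randomized map $y\mapsto(f_k(y),g_k(y),\ell_k(y))\in\mathbb R^q\times\mathbb R^q\times\mathbb R^{\mathcal V}$. Set $f_0=g_0=0$ and $\ell_{0,v}=-\log M$. Stage $k+1$ returns the average of $R$ independent runs of the following steps, where $\Delta=\gamma t_{k+1}$.

1. Let $\zeta=0$ (Sign), or let $\zeta$ be the sum of $s$ independent decoys (Supp). Draw $\chi\sim\mathcal N(0,I_q)$ and put
$$y^{\rm old}=y+\zeta+\sqrt{\gamma/t_k}\,\chi,\qquad y^{\rm new}=y+\zeta-\sqrt{(1-\gamma)/\Delta}\,\chi .$$
2. Run stage $k$ at all the points $y^{\rm old}+v$, $v\in\mathcal V$, with one common random seed. With $\tilde f=(1-\theta)f_k+\theta g_k$ and $\tilde g=(1-\theta)g_k+\theta f_k$, put
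$$d_v=\tilde g(y^{\rm old}+v)-\tilde g(y^{\rm old})-v .$$
3. Let $h\in\mathbb R^q$ minimize the strongly convex function $\frac{\Delta}{8\lambda}\|h\|_2^2+\sum_ve^{\ell_v^+(h)}$, where
$$\ell_v^+(h)=\ell_{k,v}(y^{\rm old})+\frac\Delta4d_v^\top\big(y^{\rm new}-f_k(y^{\rm old})-h\big)-\frac{\Delta}{32}\|d_v\|_2^2 .$$
4. Return $\big(\tilde f(y^{\rm old})+\delta h-\zeta,\ \tilde g(y^{\rm old})+\theta h-\zeta,\ \ell^+(h)\big)$.

The *base estimator* of version Sign is $\hat\mu_0=f_N$. In version Supp it is
$$\hat\mu_0(y)=f_N(y+\Xi+\zeta)-\Xi-\zeta,$$
where $\zeta$ is a sum of $K_N$ decoys and $\Xi=\sum_{j,b}N_{j,b}\,bA_j$, with independent Poisson variables $N_{j,b}$ of means $32\pi_j(b)$.

**Definition 2.2 (The final estimator).** In version Sign, let $r=\min\{s,\lceil\sqrt{2s\log(4/\eta)}\rceil\}$ and $a=1/2$. In version Supp, let $r=\lceil\log_4(16/\eta)\rceil$ and $a=(3p)^{-r}/4$.

Draw $\chi_0\sim\mathcal N(0,I_q)$ and put $y^{(1)}=\widehat{A\beta^*}+\chi_0/2$ and $y^{(2)}=\widehat{A\beta^*}-\chi_0/2$. For each sum $w$ of $r$ moves, compute
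$$\hat\mu_0\big(y^{(1)}+w+\chi/\sqrt2\big)-w$$
$\lceil(8/(a\eta))^{12}\rceil$ times, each time with a new standard Gaussian $\chi$ and a new seed. Let $\mathcal C$ be the resulting list. We define $\hat\beta$ so that $A\hat\beta$ is the element of $\mathcal C$ nearest to $y^{(2)}$.

The first-order condition in step 3 is
$$h=\lambda\sum_ve^{\ell_v^+}d_v . \tag{3}$$
By induction all candidates lie in the range of $A$, so $\hat\beta$ exists. The *cost* of the estimator is the number of convex programs solved in step 3. Each has size polynomial in $q$ and $pB$, and we treat it as solved exactly.

### 2.2 A discussion on the construction

The estimators of [AH10] correct a preliminary estimator once, using the columns of $A$ as a dictionary. Their weakness is that these columns can cancel each other. We correct repeatedly, and we take as dictionary the changes $d_v$ of the current *error* under a move. These changes can be computed without knowing $\beta^*$. Integration by parts shows that the changes attached to the true coordinates correlate with the error on average, and the Poincaré inequality then plays the role of $H(A,\tau)$.

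Several ingredients are borrowed:

- the duplication of a Gaussian observation is from [Nem00];
- the decreasing noise level is in the spirit of stochastic localization [Eld13];
- step 3 is an implicit exponentiated gradient update [KW97];
- the two sequences $f_k,g_k$ implement Nesterov's acceleration [Nes83];
- the averaging is a form of bagging [Bre96].

## 3 Theoretical results

### 3.1 Assumptions

Throughout, $\|\beta^*\|_\infty\le\bar b$. We use one of two models for $\beta^*$.

**Assumption ${\rm Sign}(s)$.** We have $\|\beta^*\|_0\le s$. Given $(|\beta_j^*|)_{j\le p}$, the signs of the nonzero coordinates are independent and uniform.

The support and the magnitudes are unknown here, and may be chosen adversarially in view of $A$.

**Assumption ${\rm Supp}(s,\pi)$.** The coordinates of $\beta^*$ are independent and symmetric, with $\mathbb P(\beta_j^*=0)\ge1/2$. Outside $0$, the law of $\beta_j^*$ is bounded above by a known symmetric measure $\pi_j$, and $\sum_j\pi_j(\mathbb R)\le s$.

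The last assumption concerns the preliminary estimator.

**Assumption ${\rm gauss}(\kappa)$.** The vector $\widehat{A\beta^*}-A\beta^*$ is independent of $\beta^*$ and centered Gaussian, with a known covariance $\preceq\kappa^2\sigma^2I_q$.

By adding independent noise we may assume that the covariance equals $\kappa^2\sigma^2I_q$. When $\|A_j\|_2^2\le n$, this assumption implies Assumption conf of [AH10], and it is stronger. Section 3.3 shows how to fulfil it, including when $p>n$.

### 3.2 Main results

Probabilities refer to $\beta^*$, the noise and the internal randomness of the estimator.

**Theorem 3.1.** *Let $A$ be any matrix. Under ${\rm Sign}(s)$ and ${\rm gauss}(\kappa)$, version Sign satisfies, with probability at least $1-\eta$,*
$$\|A(\hat\beta-\beta^*)\|_2^2\le C\kappa^2\sigma^2\big(s\log(pB)+\log(1/\eta)\big).$$
*Its cost is at most $\eta^{-C}(pB)^{C\sqrt s\,(\log^2B+\sqrt{\log(1/\eta)})}$.*

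**Theorem 3.2.** *Let $A$ be any matrix. Under ${\rm Supp}(s,\pi)$ and ${\rm gauss}(\kappa)$, version Supp satisfies, with probability at least $1-\eta$,*
$$\|A(\hat\beta-\beta^*)\|_2^2\le C\kappa^2\sigma^2\big(s+\log(1/\eta)\big)\log(pB).$$
*Its cost is at most $(pB)^{C(\log^3B\,\log(es\log B)+\log(1/\eta))}$.*

Suppose that $B\le p^{O(1)}$, as happens when $p\ge n$, the columns are normalized and $\bar b/(\kappa\sigma)$ is bounded. Then both theorems give (1) without the factor $1/c(A,\tau)$. For fixed $\eta$ and $s\le\sqrt p$, this order is optimal already for orthogonal columns [DJHS92].

The guarantee of [AH10] for fixed $\beta^*$ can also be kept. Assume $\|A_j\|_2^2\le n$, and add to $\mathcal C$ the Transductive LASSO computed from $y^{(1)}$. By inequality (13) below, the estimator then satisfies (1) whenever $H(A,3)$ holds, up to a constant factor and the addition of the bound in the relevant theorem.

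### 3.3 Examples of preliminary estimators

If $A=X$, the vector $Y$ satisfies ${\rm gauss}(1)$. If $\ker X\subset\ker A$, the least squares estimator satisfies ${\rm gauss}(\kappa)$ with $\kappa^2=\|A(X^\top X)^+A^\top\|_{\rm op}$.

For transduction with $p>n$, the kernel condition usually fails. When the labeled instances are picked at random, however, a Gaussian preliminary estimator can be simulated. Write $\mathcal R(\eta)$ for the factor multiplying $C\kappa^2\sigma^2$ in Theorem 3.1 or 3.2, according to the model.

**Theorem 3.3.** *Let $Z$ be any $m\times p$ matrix, and assume ${\rm Sign}(s)$ or ${\rm Supp}(s,\pi)$. Let the labeled set be a uniform $n$-subset of the rows, with $n\ge6\log(4m/\eta)$. Suppose that this set, $\beta^*$ and the noise are independent. Let $B_Y\ge\sigma$ be a known number with $\mathbb P(\max_{i\le m}|y_i|>B_Y)\le\eta/2$, and take $B=\max\{e,\bar b\sqrt n\max_{i,j}|Z_{ij}|/B_Y\}$.*

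*Then at most $m/n$ calls to the estimator of Definition 2.2 yield $\hat\beta$ such that, with probability at least $1-\eta$,*
$$\frac1m\|Z(\hat\beta-\beta^*)\|_2^2\le \frac{CB_Y^2}{n}\,\mathcal R\Big(\frac{\eta}{4m}\Big).$$

Under ${\rm Sign}(s)$, with $m$ and $B$ polynomial in $p$, the bound is $CB_Y^2(s\log p+\log(1/\eta))/n$. This is the well-specified rate of [BDGP18, Theorem 5] without its compatibility constant.

## 4 Conclusion

For generic coefficients, the restricted eigenvalue can be removed from the transductive SI without exhaustive search. When the signal-to-noise ratio is polynomial, nothing is lost in the rate. Our argument leaves open whether Theorem 3.2 holds at polynomial cost, and whether random signs alone allow quasi-polynomial cost. The constants are large, and we make no claim about practical performance.

## 5 Proofs

Let $\bar\beta$ be $\beta^*$ rounded toward zero to the grid $\mathcal G$. It inherits the independence and symmetry properties of $\beta^*$, and $\|A(\beta^*-\bar\beta)\|_2\le1/2$. Under ${\rm Sign}(s)$ we condition on the magnitudes. The main step is the following bound.

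**Proposition 5.1.** *If $\xi\sim\mathcal N(0,I_q)$ is independent of $\bar\beta$, then in both versions*
$$\mathbb E\|\hat\mu_0(A\bar\beta+\xi)-A\bar\beta\|_2^2\le C_0\,s\log(pB)$$
*for a universal constant $C_0$.*

### 5.1 Proof of Proposition 5.1

**Notation.** We analyze stage $k$ on the input $\mu_k+t_k^{-1/2}\xi_k$, where $\xi_k$ is an independent standard Gaussian vector and
$$\mu_k=\mu+V_1+\dots+V_{K_k}.$$
In version Sign, $\mu=0$ and the $V_i$ are the nonzero vectors $\bar\beta_jA_j$, padded with zeros. In version Supp, $\mu=A\bar\beta+\Xi$ and the $V_i$ are independent decoys. Put $F_k=\mu_k-f_k$ and $G_k=\mu_k-g_k$, evaluated on this input. We must bound $\mathbb E\|F_N\|_2^2$.

For random vectors, write $\langle U,W\rangle=\mathbb E\,U^\top W$ and $\|W\|^2=\langle W,W\rangle$. Let $\mathbb E_i$ integrate out $V_i$, and put
$$L=\sum_{i\le K_k}(I-\mathbb E_i),\qquad \mathcal E(U,W)=\langle U,LW\rangle,\qquad\mathcal E(W)=\mathcal E(W,W).$$
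The Hoeffding decomposition in the $V_i$ gives an orthogonal sum $W=\sum_{d=0}^{K_k}W_d$ with $LW_d=dW_d$. Put $W_{\rm hi}=\sum_{d>\Lambda}W_d$, and let $\mathcal E_\Lambda$ be the form associated with $\min(L,\Lambda)$. Finally, let $W^0$ be obtained from $W$ by integrating out $\mu$ and all the $V_i$.

For $v\ne0$, define $c_v=\sum_{i\le K_k}\mathbb P(V_i'-V_i=v\mid V_i)$, where $V_i'$ is an independent copy of $V_i$. Put $c_0=0$. Then $c_v\le K$ and $\mathbb E\sum_vc_v\le4s$. We follow the two quantities
$$\mathcal L_k=\|F_k\|^2+\|G_k\|^2+2K^2\big(\|(F_k)_{\rm hi}\|^2+\|(G_k)_{\rm hi}\|^2\big)+\mathcal E(G_k),$$
$$\Phi_k=\mathbb E\sum_v\big(e^{\ell_{k,v}}-c_v\ell_{k,v}\big)+\Gamma,\qquad\Gamma=8s\log(2K).$$
Since $c\ell\le e^\ell/2+c\log(2c)$, any log-weights $\ell$ satisfy
$$\mathbb E\sum_v(e^{\ell_v}-c_v\ell_v)+\Gamma\ge\frac12\Big(\mathbb E\sum_ve^{\ell_v}+\Gamma\Big)>0. \tag{4}$$

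Consider one run of stage $k+1$, and identify its decoys with the $V_i$, $K_{k+1}<i\le K_k$. Then $y^{\rm old}=\mu_k+t_k^{-1/2}\xi_k$ and $y^{\rm new}=\mu_k+\Delta^{-1/2}\xi'$, where
$$\xi_k=\sqrt{1-\gamma}\,\xi_{k+1}+\sqrt\gamma\,\chi,\qquad \xi'=\sqrt\gamma\,\xi_{k+1}-\sqrt{1-\gamma}\,\chi$$
are independent standard Gaussian vectors. Drop the index $k$ from $F,G,\ell$, and set
$$D=F-G,\quad\tilde F=F-\theta D,\quad\tilde G=G+\theta D,\quad U=F-h.$$
The errors of this run are
$$F^+=\tilde F-\delta h,\qquad G^+=\tilde G-\theta h=(1-\theta)G+\theta U.$$
Since the seed is common in step 2, $d_v$ is the value of $\tilde G$ at $\mu_k$ minus its value at $\mu_k+v$. Hence
$$L\tilde G=\sum_vc_vd_v,\qquad \mathbb E\sum_vc_v\|d_v\|_2^2=2\mathcal E(\tilde G). \tag{5}$$
By induction, negating the input and all internal random vectors negates $f_k$ and $g_k$, and exchanges $\ell_{k,v}$ with $\ell_{k,-v}$. All the laws involved are symmetric, so $\mathbb EF=\mathbb EG=0$.

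**Step 1: a Poincaré inequality.** We claim that
$$\|\tilde G-\tilde G^0\|^2\le150\,\mathcal E(\tilde G). \tag{6}$$
In version Sign this is the Efron–Stein inequality.

In version Supp, fix $\xi_k$ and the seed, and write $\tilde G=w(\mu_k)$. Put
$$\psi(x)=\mathbb E\,w\Big(x+\sum_{i<K_k}V_i\Big),\qquad \Sigma=\mathbb E\|w(\mu_k)-w(\mu_k-V_{K_k})\|_2^2,$$
and $\nabla_{j,b}\psi(x)=\psi(x+bA_j)-\psi(x)$. A decoy vanishes with probability at least $1/2$, so $\mathcal E(\tilde G)\ge K_k\Sigma/2$.

Apply Efron–Stein to $\psi(\mu)$. For $\bar\beta_j$, bound the variance by the mean squared distance to the value at $\bar\beta_j=0$, and use $\mathbb P(\bar\beta_j=0)\ge1/2$. For the $N_{j,b}$, use the inequality $\operatorname{Var}u(T)\le\mathbb E[T]\,\mathbb E(u(T+1)-u(T))^2$, valid for a Poisson variable $T$. Together with Jensen's inequality, this gives
$$\operatorname{Var}\psi(\mu)\le(2+32)\sum_{j,b}\pi_j(b)\,\mathbb E\|\nabla_{j,b}\psi(\mu)\|_2^2\le34Ns\,\Sigma\le34K_k\Sigma .$$
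Conditioning on $\mu$ and using Efron–Stein for the decoys, we obtain
$$\operatorname{Var}w(\mu_k)\le\mathcal E(\tilde G)+2\operatorname{Var}\psi(\mu)+2\Sigma\le141\,\mathcal E(\tilde G).$$
Integrating over $\xi_k$ and the seed proves (6).

**Step 2: the weights.** Write $\ell_v^+=\check\ell_v+z_v$, where
$$\check\ell_v=\ell_v+\frac{\sqrt\Delta}{4}d_v^\top\xi'-\frac\Delta{32}\|d_v\|_2^2,\qquad z_v=\frac\Delta4d_v^\top U .$$
The vector $\xi'$ is independent of $(\ell_v,d_v,c_v)$, so $\mathbb Ee^{\check\ell_v}=\mathbb Ee^{\ell_v}$.

Comparing the objective of step 3 at $h$ and at $F$ shows that $\|h\|_2^2$ and $\sum_ve^{\ell_v^+}$ are integrable. With (5), this justifies all the expectations below by induction on $k$.

Let $\Phi^+$ be $\Phi_k$ with $\ell$ replaced by $\ell^+$. From $e^{\ell_v^+}-e^{\check\ell_v}\le z_ve^{\ell_v^+}$, (3) and (5),
$$\Phi^+-\Phi_k\le\frac\Delta4\Big(\frac{\langle U,h\rangle}{\lambda}-\mathcal E(U,\tilde G)+\frac14\mathcal E(\tilde G)\Big).$$
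Multiplying by $8\theta/\Delta=7200/t_{k+1}$ gives
$$\frac{7200}{t_{k+1}}(\Phi^+-\Phi_k)\le2(\delta+\theta)\langle U,h\rangle-2\theta\mathcal E(U,\tilde G)+\frac\theta2\mathcal E(\tilde G). \tag{7}$$

Let $\rho=K_{k+1}/K_k\ge1-1/N$. Averaging the runs does not increase $\mathbb E\sum_ve^{\ell_v^+}$, by convexity. Passing from $K_k$ to $K_{k+1}$ multiplies $\mathbb E\sum_vc_v\ell_v^+$ by $\rho$, since either $\rho=1$ or the $V_i$ are exchangeable. Therefore, by (4),
$$\Phi_{k+1}\le\rho\Phi^++(1-\rho)\Big(\mathbb E\sum_ve^{\ell_v^+}+\Gamma\Big)\le(1+1/N)\Phi^+. \tag{8}$$

**Step 3: the effect of averaging.** Let $W$ be $F^+$ or $G^+$, and let $\bar W$ be its average over the $R$ runs. Let $\Pi$ integrate out the randomness of one run, that is, its decoys, $\chi$ and the seed. This orthogonal projection commutes with the Hoeffding projections and with $W\mapsto W^0$. The degrees of $\bar W$ refer to the $K_{k+1}$ remaining variables. We claim that
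$$\|\bar W\|^2+2K^2\|\bar W_{\rm hi}\|^2\le\|W\|^2-(1-\delta)\|(I-\Pi)W^0\|^2,\qquad \mathcal E(\bar W)\le\mathcal E_\Lambda(W). \tag{9}$$

First, $\|\Pi W_d\|^2\le\|W_d\|^2/R$ for $d>\Lambda$. In version Sign there are no such degrees. In version Supp, $W$ is symmetric in the $V_i$, so the ratio is at most
$$\binom{K_{k+1}}d\Big/\binom{K_k}d\le\rho^d\le e^{-d/(2N)}\le1/R.$$

The runs are conditionally independent, and the degree of a Hoeffding component in the remaining variables is at most its full degree. Thus, for every nondecreasing $\varphi\ge0$,
$$\sum_d\varphi(d)\|\bar W_d\|^2\le\sum_d\varphi(d)\Big[\Big(1-\frac1R\Big)\|\Pi W_d\|^2+\frac1R\|W_d\|^2\Big].$$
The choice $\varphi(d)=d$ gives the second part of (9), because $2K/R\le\Lambda$. The choice $\varphi(d)=\mathbf 1_{d>\Lambda}$ gives $2K^2\|\bar W_{\rm hi}\|^2\le\|W_{\rm hi}\|^2/4$. The first part of (9) now follows from $1/R\le\delta\le1/2$ and
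$$\|\bar W\|^2=\|W\|^2-(1-1/R)\|(I-\Pi)W\|^2,$$
$$\|(I-\Pi)W\|^2\ge\|(I-\Pi)W^0\|^2+(1-1/R)\|W_{\rm hi}\|^2 .$$

**Step 4: the squared errors.** The vector $\tilde F^0$ is a centered function of $\xi_k$ and the seed. The correlation between $\xi_k$ and $\xi_{k+1}$ is $\sqrt{1-\gamma}$, so the Hermite expansion gives $\|(I-\Pi)\tilde F^0\|^2\ge\gamma\|\tilde F^0\|^2$.

Using $\|x-\delta z\|^2\ge(1-\delta)\|x\|^2-\delta(1-\delta)\|z\|^2$ in (9), we get
$$\|F_{k+1}\|^2+2K^2\|(F_{k+1})_{\rm hi}\|^2\le\|\tilde F\|^2-2\delta\langle\tilde F,h\rangle+\delta\|h\|^2-(1-2\delta)\gamma\|\tilde F^0\|^2 .$$
The same argument, with $\theta\le\delta$, gives
$$\|G_{k+1}\|^2+2K^2\|(G_{k+1})_{\rm hi}\|^2\le\|\tilde G\|^2-2\theta\langle\tilde G,h\rangle+\theta\|h\|^2-(1-2\delta)\gamma\|\tilde G^0\|^2 .$$
We add these inequalities and use the following relations, in which $S=\|F\|^2+\|G\|^2$:
$$\|\tilde F\|^2+\|\tilde G\|^2=S-2\theta(1-\theta)\|D\|^2,$$
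$$\delta\tilde F+\theta\tilde G=(\delta+\theta)(U+h)-\theta(1+\delta-\theta)D,$$
$$2\theta(1+\delta-\theta)\langle D,h\rangle\le\tfrac\theta2\|D\|^2+\tfrac{9\theta}2\|h\|^2,$$
$$\|\tilde F^0\|^2+\|\tilde G^0\|^2\ge S-3\|D\|^2-450\,\mathcal E(\tilde G).$$
The last relation follows from the first, from (6), and from $\|\tilde F-\tilde F^0\|^2\le2\|\tilde G-\tilde G^0\|^2+2\|D\|^2$.

The total coefficient of $\|D\|^2$ is at most $3\gamma-\theta<0$, and $450\gamma=\theta/2$. Hence
$$\mathcal L_{k+1}-\mathcal E(G_{k+1})\le(1-\gamma+2\gamma\delta)S+\frac\theta2\mathcal E(\tilde G)-2(\delta+\theta)\langle U,h\rangle-(\delta-4\theta)\|h\|^2. \tag{10}$$

**Step 5: the Dirichlet form.** The two expressions for $G^+$ give
$$\begin{aligned}\mathcal E_\Lambda(G^+)&=-\mathcal E_\Lambda(\tilde G)+2(1-\theta)\mathcal E_\Lambda(\tilde G,G)+2\theta\mathcal E_\Lambda(\tilde G,U)+\theta^2\mathcal E_\Lambda(h)\\&\le(1-\theta)\mathcal E(G)-\theta\mathcal E_\Lambda(\tilde G)+2\theta\mathcal E_\Lambda(\tilde G,U)+\theta^2\Lambda\|h\|^2 .\end{aligned}$$
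Let $Q=\|F_{\rm hi}\|^2+\|G_{\rm hi}\|^2$. Replacing $\mathcal E_\Lambda$ by $\mathcal E$ in the two middle terms costs at most
$$\theta KQ+2\theta K\sqrt Q\,(\sqrt Q+\|h\|)\le K^2Q+\theta\|h\|^2.$$
So, by (9),
$$\mathcal E(G_{k+1})\le(1-\theta)\mathcal E(G)-\theta\mathcal E(\tilde G)+2\theta\mathcal E(\tilde G,U)+K^2Q+(\theta^2\Lambda+\theta)\|h\|^2. \tag{11}$$

**Step 6: conclusion.** Add (7), (10) and (11). The terms in $\langle U,h\rangle$, $\mathcal E(\tilde G,U)$ and $\mathcal E(\tilde G)$ cancel. The coefficient of $\|h\|^2$ is $5\theta+\theta^2\Lambda-\delta$, which is nonpositive by (2). We are left with
$$\mathcal L_{k+1}+\frac{7200}{t_{k+1}}(\Phi^+-\Phi_k)\le(1-\gamma+2\gamma\delta)\mathcal L_k .$$
Put $\Psi_k=t_k\mathcal L_k+7200\,\Phi_k$. Since $t_k=(1-\gamma)t_{k+1}$ and $\gamma\delta=1/N$, inequalities (4) and (8) give
$$\Psi_{k+1}\le(1+1/N)(1+4/N)\Psi_k .$$
Therefore $\|F_N\|^2\le\Psi_N\le e^5\Psi_0$.

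Initially, $F_0=G_0=\mu_0$ has degree at most one, and it is a sum of independent centered vectors. Thus $\mathcal L_0\le3\|\mu_0\|^2\le105sB^2$ and $t_0\mathcal L_0\le105s$. Also $\Phi_0\le1+4s\log M+\Gamma\le Cs\log(pB)$. ∎

### 5.2 Proofs of Theorems 3.1 and 3.2

Say that $\hat\mu_0$ *succeeds at $x$* if its output is within squared distance $4C_0s\log(pB)$ of $x$. Let $\psi(x)$ be the probability of this event on the input $x+\xi$. By Proposition 5.1 and Markov's inequality, $\mathbb E\psi(A\bar\beta)\ge3/4$.

**Step 1: a good signal lies nearby.** We show that, with probability at least $1-\eta/4$,
$$\psi(A\bar\beta+w)\ge a\quad\text{for some sum }w\text{ of }r\text{ moves}. \tag{12}$$
Note that $0$ is a move, and that changing one coordinate of $\bar\beta$ within the grid is a move.

In version Sign, at least half of the sign patterns satisfy $\psi\ge1/2$. By the bounded differences inequality, the Hamming distance to this set exceeds $\sqrt{(s/2)\log2}+\sqrt{(s/2)\log(4/\eta)}$ with probability at most $\eta/4$. This proves (12).

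In version Supp, $\psi(x)=\mathbb E\varphi(x+\Xi)$ for some $\varphi$ with values in $[0,1]$. Put $\nu_{j,b}=32\pi_j(b)$ and discard the pairs with $\nu_{j,b}=0$. The products $\prod_{j\in T}(N_{j,b_j}-\nu_{j,b_j})/\sqrt{\nu_{j,b_j}}$, indexed by $T\subset\{1,\dots,p\}$ and $(b_j)_{j\in T}$, are orthonormal. Poisson summation by parts and Bessel's inequality give, for every $x$,
$$\sum_{T,(b_j)}\Big(\prod_{j\in T}\nu_{j,b_j}\Big)\Big(\prod_{j\in T}\nabla_{j,b_j}\,\psi(x)\Big)^2\le1 .$$

Now let $\psi_T$ be the Hoeffding components of $\psi(A\bar\beta)$ in the coordinates of $\bar\beta$. Let $\mathbb E_j$ integrate out $\bar\beta_j$, and let $O_j$ set $\bar\beta_j$ to zero. Since $I-\mathbb E_j=(I-\mathbb E_j)(I-O_j)$ and $\mathbb P(\bar\beta_j=0)\ge1/2$,
$$\|\psi_T\|^2\le\Big\|\prod_{j\in T}(I-O_j)\psi\Big\|^2\le2^{|T|}\sum_{(b_j)}\Big(\prod_{j\in T}\pi_j(b_j)\Big)\,\mathbb E\Big(\prod_{j\in T}\nabla_{j,b_j}\,\psi(A\bar\beta)\Big)^2 .$$
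It follows that $\sum_{|T|=d}\|\psi_T\|^2\le16^{-d}$.

Let $L_*=\sum_j(I-\mathbb E_j)$ and $P(d)=\prod_{i=1}^r(1-d/i)$. We have $P(0)=1$, $P(1)=\dots=P(r)=0$, and $|P(d)|=\binom{d-1}r\le2^d$ for $d>r$. Hence
$$\|P(L_*)\psi-\mathbb E\psi\|^2\le4^{-r}.$$
By Chebyshev's inequality, $P(L_*)\psi\ge1/4$ with probability at least $1-\eta/4$. But $P(L_*)\psi$ is a linear combination of values of $\psi$ at vectors that differ from $\bar\beta$ in at most $r$ coordinates. The absolute values of its coefficients sum to at most $(3p)^r$. This proves (12).

**Step 2: the list contains a good candidate.** Fix $\beta^*$ and $w$ as in (12). Put $x=A\bar\beta+w$ and $u=\log(8/(a\eta))$. We can write $y^{(1)}+w=x+(\xi+e_0)/\sqrt2$, with $\xi$ standard Gaussian and $\|e_0\|_2\le1$.

Let $\phi(z)$ be the probability that $\hat\mu_0(x+(z+\chi)/\sqrt2)$ succeeds at $x$. Since $\mathbb E\phi(\xi)\ge a$, the set $\{\phi\ge a/2\}$ has Gaussian measure at least $a/2$. By Gaussian concentration, with probability at least $1-\eta/4$, the distance from $\xi+e_0$ to this set is at most
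$$\sqrt{2\log(2/a)}+\sqrt{2\log(4/\eta)}+1\le3\sqrt u .$$
The Cauchy–Schwarz inequality, applied to the Gaussian likelihood ratio, gives $\phi(z')^2\le\phi(z)e^{\|z-z'\|_2^2}$. So $\phi(\xi+e_0)\ge e^{-11u}$ on this event. The $\lceil e^{12u}\rceil$ trials at $w$ then all fail with probability at most $\exp(-e^u)\le\eta/4$.

**Step 3: selection.** The vector $\xi''=y^{(2)}-A\beta^*$ is $\mathcal N(0,I_q/2)$ and independent of $(\beta^*,\mathcal C)$. Put $z=\sqrt{\log(8|\mathcal C|/\eta)}$. With probability at least $1-\eta/4$, we have $|(c-A\beta^*)^\top\xi''|\le z\|c-A\beta^*\|_2$ for all $c\in\mathcal C$. Expanding $\|y^{(2)}-A\hat\beta\|_2^2\le\|y^{(2)}-c\|_2^2$ then yields
$$\|A(\hat\beta-\beta^*)\|_2\le\min_{c\in\mathcal C}\|c-A\beta^*\|_2+2z. \tag{13}$$
Finally, $\log|\mathcal C|\le C(r\log(pB)+\log(1/\eta))$, with $r\le s$ in version Sign and $r\le C\log(1/\eta)$ in version Supp. Undoing the normalization gives both error bounds.

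**Cost.** Stage $k+1$ makes $RM$ calls to stage $k$ and solves $R$ convex programs. The total cost is therefore at most $|\mathcal C|(2RM)^N\le|\mathcal C|(pB)^{CN}$, which gives the stated bounds. ∎

### 5.3 Proof of Theorem 3.3

Let $v=16B_Y^2$. The minimum of the densities of $\mathcal N(-B_Y,v)$ and $\mathcal N(B_Y,v)$ defines a measure $(1-\alpha)Q_*$, where $Q_*$ is a probability and $\alpha\le1/4$. For $|y|\le B_Y$, the density of $\mathcal N(y,v)$ lies above this minimum. Hence
$$\mathcal N(y,v)=(1-\alpha)Q_*+\alpha Q_y$$
for an explicit probability $Q_y$. This is the classical Doeblin decomposition.

Partition the unlabeled indices at random into $\lceil(m-n)/n\rceil\le m/n$ groups of size at most $n$. Let $I$ be the union of one group and the labeled set. Given $I$, the labeled set is a uniform $n$-subset of $I$.

Draw $T\sim{\rm Bin}(|I|,\alpha)$. By Chernoff's bound, $\mathbb P(T>n)\le e^{-n/6}\le\eta/(4m)$. If $T\le n$, choose $T$ labeled indices uniformly and draw $\tilde y_i\sim Q_{y_i}$ for them. Draw $\tilde y_i\sim Q_*$ for all other $i\in I$. This uses only observed labels.

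Condition on $I$, on $\beta^*$ and on all the labels, and suppose that $\max_i|y_i|\le B_Y$. The chosen indices form a uniform $T$-subset of $I$. So the law of $\tilde y$, restricted to the event $\{T\le n\}$, is bounded above by $\mathcal N(y_I,v\,{\rm Id})$. Outside the events $\{T>n\}$ and $\{\max_i|y_i|>B_Y\}$, failure probabilities can therefore be bounded as if
$$\tilde y=Z_I\beta^*+\mathcal N\big(0,(\sigma^2+v){\rm Id}\big),\qquad\sigma^2+v\le17B_Y^2 .$$

Apply Theorem 3.1 or 3.2 to $A=Z_I$ at level $\eta/(4m)$. The stated $B$ is admissible because $|I|\le2n$. By a union bound, with probability at least $1-\eta/2-\eta/4-\eta/4$, every $Z_I\beta^*$ is estimated with squared error at most $CB_Y^2\mathcal R(\eta/(4m))$.

Assemble these predictions into a vector of $\mathbb R^m$, using the first group for the labeled indices. Its squared error is at most $m/n$ times the preceding bound. Let $Z\hat\beta$ be its orthogonal projection on the range of $Z$. The projection does not increase the error, and the theorem follows. ∎
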